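# An Exact Convergence Condition for Gaussian Belief Propagation with Nodes of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Gaussian belief propagation on a Markov graph whose nodes hold several variables (GaBP-m). Kamper, Steel and du Preez proved that the synchronous algorithm converges when the precision matrix is preconditioned walk-summable. We introduce a strictly weaker condition, tree-summability, and prove that it is necessary and sufficient for convergence under every asynchronous schedule. It asks that the posterior covariances converge and that a growth rate γ, formed from matrix products along non-backtracking walks, is less than one. The number γ is the exact worst-case convergence rate of the posterior means, and it never exceeds the rate given by preconditioned walk-summability. Tree-summability is also necessary and sufficient for the synchronous algorithm to converge in the maximum norm uniformly over graph covers, where no local method has a better rate. We give a formula for the error of the limiting covariance matrices and a complete sequence of tests for the condition. On loopy examples it admits couplings stronger, by an unbounded factor, than preconditioned or vector walk-summability allows.

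**Keywords:** belief propagation, Gaussian distributions, asynchronous message passing, walk-summability, computation trees

## 1. Introduction

Consider a $k$-dimensional Gaussian vector with positive definite precision matrix $S$ and potential vector $b$, and divide its variables into clusters of sizes $d_1,\dots,d_p$. The Markov graph (MG) has a node for each cluster, and joins $i$ and $j$ when the block $S_{ij}$ is non-zero. Belief propagation on this graph, called GaBP-m by Kamper et al. (2019), approximates the marginal of every cluster. When all $d_i=1$, it is ordinary Gaussian belief propagation (GaBP). We ask for which matrices $S$ it converges.

For univariate nodes, Weiss and Freeman (2001) used computation trees to prove convergence under diagonal dominance. Malioutov et al. (2006) extended this to walk-summable matrices, which Ruozzi and Tatikonda (2013) characterized through graph covers. Su and Wu (2015) gave an exact spectral criterion for the synchronous schedule. They, and Li and Wu (2019), also gave sufficient conditions for totally asynchronous schedules.

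Walk-summability has two multivariate extensions. Below, $\rho$ is the spectral radius, $|\cdot|$ acts entrywise on matrices, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1 (Preconditioned walk-summability)** *The matrix $S$ is preconditioned walk-summable if there is an invertible block-diagonal $\Lambda$ such that $\Lambda^\top S\Lambda=I-\tilde R$ has unit diagonal and $\rho(|\tilde R|)<1$.*

**Definition 2 (Vector walk-summability)** *Let $R_{ij}=-S_{ii}^{-1}S_{ij}$ and*
$$\omega=\lim_{n\to\infty}\Big(\sum\|R_{i_0i_1}\cdots R_{i_{n-1}i_n}\|\Big)^{1/n},$$
*where the sum is over all walks of length $n$ in the MG. The matrix $S$ is vector walk-summable if $\omega<1$.*

Kamper et al. (2019, Theorem 2 and Corollary 2) use Definition 1, with $\Lambda$ a positive definite matrix followed by a diagonal scaling. They show that the synchronous posterior means converge at rate $\rho(|\tilde R|)$ and that the posterior covariances converge, and they bound the error of the limiting covariances. Absolute summability of matrix-valued walks goes back to Malioutov (2008). It is usually verified by replacing each block by its norm, and versions of this test appear in Fanaskov (2022) and Ranasinghe and de Abreu (2026).

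Other multivariate results concern one schedule or one part of the algorithm. Du et al. (2018) and Marelli et al. (2020) give spectral criteria for the synchronous schedule in linear Gaussian models. Watanabe (2026) studies the covariance equations through the universal cover, and obtains for them a cone condition that is strictly weaker than preconditioned walk-summability.

Our main contribution is a condition, tree-summability, that is exact for convergence under all schedules. It is expressed through a number $\gamma$ determined by $S$ and the clusters. It improves the theorem of Kamper et al. (2019) in four ways:

1. The hypothesis is weaker. Definitions 1 and 2 both imply it, and the gap is unbounded.
2. The conclusion covers every totally asynchronous schedule and all initial messages with positive semidefinite precision.
3. The rate $\rho(|\tilde R|)$ is replaced by $\gamma\le\rho(|\tilde R|)$, which cannot be improved.
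4. The condition is necessary, including in the boundary case $\gamma=1$, and even if only zero initial messages are allowed.

The model for the last statement is the theorem of Chazan and Miranker (1969) on scalar linear iterations. Their argument does not apply directly, for two reasons. A schedule cannot delay the coordinates of a message separately, and any delay also changes the precisions, and hence the coefficients of the iteration.

Necessity refers to the class of all schedules, or to the synchronous schedule on all covers. The synchronous algorithm on a single graph can converge without our condition, as the univariate examples of Malioutov et al. (2006) show.

## 2. Preliminaries

This section describes the algorithm and its schedules, and defines the new condition. We assume that the MG is connected and has at least one edge, and we write $\mu=S^{-1}b$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the indices $n$ and $N$, or on a walk.

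### 2.1. Message Updates

Let $\mathcal N_i$ be the neighborhood of $i$, and let $\vec{\mathcal E}$ be the set of directed edges $e=ij$. We write $f\to e$ when $e=ij$ and $f=li$ with $l\ne j$. A message on $e=ij$ is a pair $(Q_e,v_e)$, with $Q_e:d_j\times d_j$ symmetric and $v_e:d_j\times1$. An update of $e$ takes one input message from each $f\to e$ and computes
$$P_{ij}=S_{ii}+\sum_{f\to e}Q_f,\qquad Q_e=-S_{ji}P_{ij}^{-1}S_{ij},\qquad v_e=-S_{ji}P_{ij}^{-1}\Big(b_i+\sum_{f\to e}v_f\Big).\tag{1}$$
The posterior precision and mean of cluster $j$ are formed from the messages currently held:
$$P_j=S_{jj}+\sum_{i\in\mathcal N_j}Q_{ij},\qquad \hat\mu_j=P_j^{-1}\Big(b_j+\sum_{i\in\mathcal N_j}v_{ij}\Big).$$
Initial messages are zero unless we say otherwise. A superscript $(n)$ marks the $n$th synchronous iterate from zero.

### 2.2. Schedules

We use the totally asynchronous model of Bertsekas and Tsitsiklis (1989), in which inputs may be outdated and may be read out of order.

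**Definition 3 (Schedule)** *At each time $t=1,2,\dots$ one edge $e$ is updated. For each $f\to e$, the update reads the message that $f$ held at a time $\tau_f(t)<t$. Every edge is updated infinitely often, and $\tau_f(t)\to\infty$. A schedule is bounded if the delays $t-\tau_f(t)$ and the gaps between updates of each edge are bounded.*

The synchronous schedule consists of sweeps through $\vec{\mathcal E}$, each of which reads the preceding sweep. It is bounded. We say that GaBP-m *converges* under a schedule if all the matrices $P_{ij}$ and $P_j$ are positive definite, and the posterior means and covariances have finite limits.

An initial message has *generation* zero. The generation of a computed message is one more than the least generation of its inputs, and is infinite if it has no inputs. The generation of a posterior is the least generation of its messages. Synchronous iteration $n$ has generation at least $n$. By induction on $n$, every schedule eventually holds and reads only messages of generation at least $n$.

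### 2.3. Tree-summability

Where $P_{ij}\succ0$, the map $(Q_f)\mapsto Q_e$ in (1) is increasing in the semidefinite order and has negative semidefinite values. Also, $P_{ij}^{(n)}=P_i^{(n)}-Q_{ji}^{(n)}$. Hence, as long as the $P_i^{(n)}$ remain positive definite, the matrices $Q_{ij}^{(n)}$ are defined, decrease with $n$, and lie between $-S_{jj}$ and $0$.

**Definition 4 (Regularity)** *The matrix $S$ is regular if $P_i^{(n)}\succeq cI$ for some $c>0$ and all $i$ and $n$.*

Regularity says exactly that the synchronous posterior covariances are positive definite and converge. For regular $S$, we mark the limits by a star. They satisfy $P^*_{ij}\succeq P_i^*\succ0$. Define
$$A_{ij}=-S_{ji}[P_{ij}^*]^{-1}.$$
A non-backtracking walk of length $n$ is a sequence $w=(e_1\to\dots\to e_n)$. Its weight is $A_w=A_{e_n}\cdots A_{e_1}$, and a walk of length zero has weight $I$. From now on, $w$ always denotes a non-backtracking walk. Put
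$$a_n=\max_j\sum_{|w|=n,\ w\text{ ends at }j}\|A_w\|.$$
Since $a_{n+m}\le a_na_m$, we may define
$$\gamma=\lim_n a_n^{1/n}=\inf_{n\ge1}a_n^{1/n}.$$

**Definition 5 (Tree-summability)** *The matrix $S$ is tree-summable if it is regular and $\gamma<1$.*

The number $\gamma$ is a graph-constrained form of the $1$-radius of a family of matrices (Jia, 1995; Wang, 1996; Protasov, 1997). In contrast to Definition 2, all backtracking has been absorbed into the $P_{ij}^*$ before a norm is taken.

### 2.4. Computation Trees and Covers

The full computation tree $\mathcal T$ is the tree in which every node refers to a cluster, and a node referring to $i$ has exactly one neighbor for each cluster in $\mathcal N_i$. Its nodes and edges inherit the matrices and vectors of the MG. The nodes at distance $n$ from a node $o$ correspond to the non-backtracking walks of length $n$ that end at the cluster of $o$. A family of vectors $(x_u)$ is *harmonic* at $u$ if
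$$S_{uu}x_u+\sum_{\bar u\sim u}S_{u\bar u}x_{\bar u}=0.$$

A finite *cover* replaces each node of the MG by the same number of copies, and each edge by a perfect matching between the copies of its ends. It inherits a matrix $\hat S$. Let $E_n$ be the supremum of $\|\hat\mu^{(n)}-x\|_\infty$ over all finite covers and all $x$ with $\|x\|_\infty\le1$, where GaBP-m is run on the cover with potential vector $\hat Sx$. A cover has the same computation tree as the MG, and the bound of Kamper et al. (2019) on the means holds on every cover with the same constants. It is therefore a bound on $E_n$.

## 3. Errors on the Computation Tree

In this section $S$ is regular. We first describe how an update transforms errors, and then relate $\gamma$ to harmonic families on $\mathcal T$.

### 3.1. Error Recursions

**Lemma 1** *For every edge, $A_{ij}P_i^*=P_j^*A_{ji}^\top$ and $I-A_{ij}A_{ji}$ is invertible. There is a $\sigma\in(0,1)$ such that $\|A_w\|\le C\sigma^{|w|}$ for all $w$.*

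**Proof** The matrix
$$\begin{bmatrix}P_{ij}^*&S_{ij}\\S_{ji}&P_{ji}^*\end{bmatrix}$$
has Schur complements $P_i^*$ and $P_j^*$, so it is positive definite. The two block-inversion formulas give its inverse the lower-left block $[P_j^*]^{-1}A_{ij}=A_{ji}^\top[P_i^*]^{-1}$. This is the first claim. The inverse is positive definite, with diagonal blocks $[P_i^*]^{-1}$ and $[P_j^*]^{-1}$. Hence
$$\big\|[P_j^*]^{-1/2}A_{ij}[P_i^*]^{1/2}\big\|<1.$$
Let $\sigma$ be the largest of these norms. The square roots cancel in products, which gives the other two claims. ■

For a message on $e=ij$, define
$$D_e=Q_e-Q_e^*,\qquad \epsilon_e=v_e-Q_e\mu_j+S_{ji}\mu_i.$$
We call $\epsilon_e$ its *error*, and we call the message *exact* if $D_e=0$ and $\epsilon_e=0$.

**Lemma 2** *Suppose that the inputs of an update of $e=ij$ have $D_f\succeq0$, and let $\Sigma=\sum_{f\to e}D_f$. Then*
$$\epsilon_e=-S_{ji}(P_{ij}^*+\Sigma)^{-1}\sum_{f\to e}\epsilon_f=\big(A_e+O(\|\Sigma\|)\big)\sum_{f\to e}\epsilon_f,\tag{2}$$
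$$0\preceq D_e\preceq A_e\Sigma A_e^\top.\tag{3}$$
*The posteriors satisfy*
$$P_j(\hat\mu_j-\mu_j)=\sum_{i\in\mathcal N_j}\epsilon_{ij}.\tag{4}$$
*Fix initial messages with $D_e\succeq0$. Let $\eta_n$ be the supremum of $\|D_e\|$ over all messages of generation at least $n$, under all schedules. Then*
$$\eta_n\to0\qquad\text{and}\qquad\eta_n\le C\sum_{|w|=n}\|A_w\|^2.\tag{5}$$

**Proof** Since $b_i=S_{ii}\mu_i+\sum_{l\in\mathcal N_i}S_{il}\mu_l$, we have
$$b_i+\sum_{f\to e}v_f=P_{ij}\mu_i+S_{ij}\mu_j+\sum_{f\to e}\epsilon_f.$$
Substitution in (1) gives the first equality in (2). The same calculation over a full neighborhood gives (4). The rest of (2), and (3), follow from
$$0\preceq P^{-1}-(P+\Sigma)^{-1}\preceq P^{-1}\Sigma P^{-1},\qquad P=P_{ij}^*.$$

Every computed message has $Q_e^*\preceq Q_e\preceq0$, so $\eta_0<\infty$. By monotonicity, a message of generation at least $n+1$ has $Q_e\preceq Q_e^{(n)}$. Thus $\eta_n\to0$. Applying (3) through $n$ levels of inputs gives the bound in (5). ■

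### 3.2. Harmonic Families

For nodes $u,z$ of $\mathcal T$, let $G_{uz}=[P_u^*]^{-1}A_w$, where $w$ is the walk from $z$ to $u$. The next lemma is the usual product formula for covariances on a tree.

**Lemma 3** *The matrix $S_{uu}G_{uz}+\sum_{\bar u\sim u}S_{u\bar u}G_{\bar uz}$ equals $I$ if $u=z$, and $0$ otherwise.*

**Proof** If $\bar u$ is a neighbor of $u$ farther from $z$, Lemma 1 gives
$$G_{\bar uz}=-[P^*_{\bar uu}]^{-1}S_{\bar uu}G_{uz}.\tag{6}$$
Hence $S_{u\bar u}G_{\bar uz}=Q^*_{\bar uu}G_{uz}$. For $u=z$, the expression in the lemma is therefore $P_z^*G_{zz}=I$. Otherwise, let $u_0$ be the neighbor of $u$ toward $z$. The expression is then $P^*_{uu_0}G_{uz}+S_{uu_0}G_{u_0z}$, which vanishes by (6). ■

Fix a norm $\|\cdot\|_i$ for each cluster. Consider a node $o$ of $\mathcal T$ and a family $x$ on the ball of radius $n$ about $o$. Require that $\|x_u\|_u\le1$ throughout the ball, and that $x$ is harmonic at every node at distance less than $n$ from $o$. Let $\beta_n$ be the largest value of $\|x_o\|_o$ over all such $o$ and $x$.

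**Lemma 4** *For any choice of norms and all $n\ge1$, we have $\beta_n\ge\min(1,\gamma)^n$.*

**Proof** Assume $\gamma>0$. Applying the definition of $\beta_m$ at every node within distance $n$ of $o$ shows that $\beta_{n+m}\le\beta_n\beta_m$. Thus $\lim\beta_n^{1/n}=\inf\beta_n^{1/n}$, and it suffices to bound the limit.

Choose $o$ so that its cluster attains $a_n$. The norm of a matrix is at most the sum of the norms of its rows. So there is a row index for which the corresponding rows of the $A_w$ in this sum have total norm at least $a_n/k$. For each node $z$ at distance $n$ from $o$, let $y_z$ be a unit vector aligned with that row of its walk. Set
$$x_u=\sum_zG_{uz}y_z.$$
By Lemma 3, $x$ is harmonic at all nodes at distance less than $n$ from $o$. Also, $\|x_o\|\ge ca_n$.

Let $u$ lie in the ball. The walk from $z$ to $u$ first moves toward $o$, then turns at one of at most $n+1$ nodes on the path from $o$ to $u$. For a fixed turning node, the first parts are distinct walks with a common end and a common length $m\le n$. The second part has weight of norm at most $C$, by Lemma 1. Therefore $\|x_u\|\le C(n+1)\max_{m\le n}a_m$, and
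$$\beta_n\ge\frac{c\,a_n}{(n+1)\max_{m\le n}a_m}.$$
The $n$th root of the right side tends to $\gamma/\max(1,\gamma)=\min(1,\gamma)$. ■

## 4. Convergence of GaBP-m

We show that tree-summability is sufficient, and then that it is necessary. Afterwards we compare it with the earlier conditions and explain how to verify it.

### 4.1. Sufficiency

The following theorem is proved in Appendix A.

**Theorem 1** *Let $S$ be tree-summable and let $\gamma<\lambda<1$. Take any $b$, any schedule, and any initial messages with $Q_e\succeq Q_e^*$, for instance with $Q_e\succeq0$. Then GaBP-m converges, and the following hold.*

1. *There is a constant $C$, depending on these choices, such that every posterior of generation at least $n$ satisfies*
$$\|\hat\mu_i-\mu_i\|\le C\lambda^n,\qquad\big\|P_i^{-1}-[P_i^*]^{-1}\big\|\le C\lambda^{2n}.$$
2. *$E_n\le C\lambda^n$, where $C$ depends only on $S$, the clusters and $\lambda$.*
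3. *The error of the limiting covariance is*
$$(S^{-1})_{ii}-[P_i^*]^{-1}=[P_i^*]^{-1}\sum_wA_w,$$
*where $w$ runs over the non-backtracking walks of positive length from $i$ to $i$. If the shortest has length $\ell$, the error has norm at most $\|[P_i^*]^{-1}\|\sum_{n\ge\ell}a_n$.*

### 4.2. Necessity

The next theorem, proved in Appendix B, shows that neither the threshold nor the rate can be improved.

**Theorem 2** *Let $S$ be regular with $\gamma>0$, and use zero initial messages.*

1. *$E_n\ge\min(1,\gamma)^{n+1}$ for all $n$. The same lower bound holds for any rule whose estimate at a node uses only the potentials within distance $n$ of that node.*
2. *For every $b$ outside a proper linear subspace:*
   - *if $\gamma<1$, there is a schedule that produces, for every $n$, a posterior of generation at least $n$ with $\|\hat\mu_j-\mu_j\|\ge c\gamma^n$;*
   - *if $\gamma=1$, there is a schedule under which the posterior means do not converge;*
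   - *if $\gamma>1$, there is a bounded schedule under which the posterior means do not converge.*

Together, the two theorems give our main result.

**Theorem 3** *For a positive definite $S$ and clusters of any sizes, the following are equivalent.*

1. *$S$ is tree-summable.*
2. *GaBP-m converges from zero initial messages for every $b$ and every schedule.*
3. *$S$ is regular and $E_n\to0$.*
4. *$S$ is regular, and the only bounded family that is harmonic at every node of $\mathcal T$ is zero.*

**Proof** Theorem 1 shows that statement 1 implies statements 2 and 3. Statement 2, applied to the synchronous schedule, implies regularity. Theorem 2 then shows that each of statements 2 and 3 implies statement 1.

Assume statement 1, and let $x$ be bounded and harmonic. The proof of Theorem 1(2) also applies on $\mathcal T$, with $x$ in the role of the mean. The corresponding potentials vanish, so all posterior means are zero. Since they converge to $x$, we get $x=0$.

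Finally, if $S$ is regular and $\gamma\ge1$, Lemma 4 gives $\beta_n=1$ for every $n$. Infinitely many of the extremal families have roots referring to the same cluster. A diagonal subsequence converges to a bounded harmonic family with $\|x_o\|_o=1$, so statement 4 fails. ■

### 4.3. Relation to Earlier Conditions

The comparison uses norms $\|\cdot\|_i$ for which
$$\Big\|\sum_{j\in\mathcal N_i}R_{ij}x_j\Big\|_i\le\theta\max_{j\in\mathcal N_i}\|x_j\|_j\quad\text{for all }i\text{ and all }(x_j).\tag{7}$$
For $\theta<1$, this is the block maximum-norm contraction of El Tarazi (1982), applied to the Jacobi iteration.

**Proposition 1**

1. *If (7) holds with $\theta<1$, then $S$ is tree-summable and $\gamma\le\theta$. Moreover,*
$$\|\hat\mu_i^{(n)}-\mu_i\|_i\le\theta^{n+1}\max_j\|\mu_j\|_j.$$
2. *If $S$ is vector walk-summable, then it is tree-summable and $\gamma\le\omega$.*
3. *If $S$ is preconditioned walk-summable, then (7) holds with $\theta=\rho(|\tilde R|)$, and $\gamma\le\omega\le\rho(|\tilde R|)$.*

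**Proof** (1) Let $T$ be the matrix of the ball of radius $n$ about a node $o$ of $\mathcal T$ that refers to $i$, and let $T_0$ be its block diagonal. By (7), $\rho(I-T_0^{-1}T)\le\theta$. Hence $T\succeq(1-\theta)T_0$. The posterior at iteration $n$ is the root marginal of this ball (Kamper et al., 2019, Equations (10) and (11)). So $P_i^{(n)}\succeq(1-\theta)S_{ii}$, and $S$ is regular.

At a harmonic node, (7) bounds the norm by $\theta$ times the largest norm at a neighbor. Thus $\beta_n\le\theta^n$, and Lemma 4 gives $\gamma\le\theta$.

Now let $x_u$ be the mean of node $u$ in the ball minus $\mu_u$, and let $x_u=-\mu_u$ outside the ball. This family is harmonic throughout the ball, so all its norms are at most $\max_j\|\mu_j\|_j$. Applying (7) through $n+1$ levels gives the bound at $o$.

(2) The construction in Lemma 5(1) of Appendix A, applied to the operator $(Lh)_i(y)=\sum_{j\in\mathcal N_i}h_j(R_{ij}^\top y)$, gives (7) for every $\theta>\omega$. Now use part 1.

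(3) Write $\theta=\rho(|\tilde R|)$. Applying the Perron-Frobenius theorem to each irreducible component of the symmetric matrix $|\tilde R|$ gives $q>0$ with $|\tilde R|q\le\theta q$. For a vector $x$ on cluster $i$, put $\tilde x=\Lambda_{ii}^{-1}x$ and $\|x\|_i=\max_r|\tilde x_r|/q_r$.

If $y=\sum_jR_{ij}x_j$, then $\tilde y=\tilde R_{ii}\tilde y+\sum_{j\in\mathcal N_i}\tilde R_{ij}\tilde x_j$. Therefore
$$\|y\|_i\le\theta\max\big(\|y\|_i,\ \max_j\|x_j\|_j\big),$$
which gives (7) because $\theta<1$. In terms of the dual norms $h_i$, (7) reads $\sum_jh_j(R_{ij}^\top y)\le\theta h_i(y)$. Iterating this gives $\omega\le\theta$. ■

The explicit bound in part 1 is a block analogue of bounds known for univariate nodes (Moallemi and Van Roy, 2010). For such nodes, Theorem 3 also supplies a converse to the theorem of Malioutov et al. (2006).

**Corollary 1** *If all $d_i=1$, then GaBP converges for every $b$ and every schedule if and only if $S$ is walk-summable.*

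**Proof** Sufficiency follows from Proposition 1 and Theorem 1. Conversely, suppose that $S$ is tree-summable, and scale it to $S=I-R$ with unit diagonal. The matrix $I-|R|$ has the same precision messages, and its edge weights are $|A_e|$. The proof of Theorem 1(3) uses only regularity and $\gamma<1$, so it gives a non-negative $X$ with $(I-|R|)X=I$. The vector $x$ of row sums of $X$ is positive and satisfies $|R|x<x$. Hence $\rho(|R|)<1$. ■

### 4.4. Verifying Tree-summability

Regularity is a semidefinite feasibility problem, as in the univariate analysis of Su and Wu (2015). It holds if and only if there are symmetric matrices $Q_e$ whose associated $P_i$ and $P_{ij}$ satisfy
$$P_i\succ0,\qquad\begin{bmatrix}P_{ij}&S_{ij}\\S_{ji}&-Q_{ij}\end{bmatrix}\succeq0.$$
Indeed, $Q^*$ is feasible when $S$ is regular. Conversely, any feasible $Q$ satisfies $Q\preceq Q^{(n)}$ for all $n$, by induction.

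The inequality $\gamma<1$ holds exactly when some $a_n$ is less than one. Enumerating walks can be avoided by using *rectangular* preconditioners, which need not be adapted to $S$.

For $\delta>0$, let the columns of $\Lambda_i$ be a finite $\delta$-net of the unit sphere of $\mathbb R^{d_i}$ that includes the coordinate vectors. For $e=ij$ and a column $y$ of $\Lambda_i$, write
$$A_ey=\|A_ey\|\,z+r,\qquad\|r\|\le\delta\|A_e\|,$$
where $z$ is a column of $\Lambda_j$, and expand $r$ in the coordinate vectors. This defines a matrix $\tilde A_e$ with $A_e\Lambda_i=\Lambda_j\tilde A_e$. Let $M_\delta$ be the block matrix whose $(e,f)$ block is $|\tilde A_e|$ if $f\to e$, and zero otherwise. For fixed $\delta$ and bounded cluster sizes, its order is linear in the number of edges.

**Proposition 2** *For regular $S$, we have $\rho(M_\delta)\ge\gamma$, and $\rho(M_\delta)\to\gamma$ as $\delta\to0$. Hence $S$ is tree-summable if and only if $\rho(M_\delta)<1$ for some $\delta$.*

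The proof is in Appendix C.

## 5. Examples

We give two families of loopy models that can be analyzed by hand. In both,
$$S_{ii}=I,\qquad S_{ij}=-s\,u_{ij}u_{ji}^\top\quad(j\in\mathcal N_i),$$
where $s>0$ and the $u_{ij}\in\mathbb R^{d_i}$ are unit vectors.

### 5.1. Convergence up to the Limit of Positive Definiteness

Take any connected $(d+1)$-regular graph with $d\ge2$, and give each node size $d$. At node $i$, let the $u_{ij}$ be the vertices of a regular simplex. Thus $u_{ij}^\top u_{il}=-1/d$ for $j\ne l$, and $\sum_ju_{ij}u_{ij}^\top=\frac{d+1}{d}I$. Then
$$x^\top Sx=\Big(1-s\frac{d+1}{d}\Big)\|x\|^2+s\sum_{\{i,j\}}\big(u_{ij}^\top x_i-u_{ji}^\top x_j\big)^2,$$
where the sum is over edges. There are fewer edges than variables, so the sum vanishes for some $x\ne0$. Hence $S\succ0$ exactly when $s<d/(d+1)$. In this range we can write $s=\alpha/(1+\alpha^2/d)$ with $0<\alpha<1$.

The synchronous precision messages are $Q_{ij}^{(n)}=-q_nu_{ji}u_{ji}^\top$, where $q_0=0$ and $q_{n+1}=s^2/(1-q_n/d)$. This sequence increases to the smaller fixed point $s\alpha$. Consequently,
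$$P_i^*=\Big(1-s\alpha\frac{d+1}{d}\Big)I\succ0,\qquad A_{ij}=\alpha\,u_{ji}u_{ij}^\top.$$
Each node is the end of $(d+1)d^{n-1}$ non-backtracking walks of length $n$, whose weights have norm $\alpha^nd^{-(n-1)}$. So $\gamma=\alpha<1$, and GaBP-m converges under every schedule whenever $S$ is positive definite.

In Definition 2, each further step multiplies the sum by $s(1+d\cdot d^{-1})$, so $\omega=2s$. By Proposition 1, Definitions 1 and 2 both fail for $1/2\le s<d/(d+1)$. For instance, the complete graph on four nodes with $d=2$ and $s=6/11$ has $\gamma=2/3$ and $\omega=12/11$.

### 5.2. An Unbounded Gap

Take a connected $2^d$-regular graph with $d\ge2$, and insert a new node in the middle of every edge. An old node has size $d$, and its vectors $u_{ij}$ run through $\{\pm d^{-1/2}\}^d$. Thus $\sum_ju_{ij}u_{ij}^\top=mI$ with $m=2^d/d$. A new node has size two, and its two vectors have inner product $d^{-1/2}$. Set $s^2=1/(8m)$.

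By the Cauchy-Schwarz inequality, the off-diagonal part has norm at most $s\sqrt{2m}=1/2$, both on the MG and on every ball of $\mathcal T$. So $S$ is positive definite and regular, with $P_{ij}^*\succeq I/2$.

A passage $l,i,j$ contributes the factor $s\,|u_{ij}^\top[P^*_{ij}]^{-1}u_{il}|$ to $\|A_w\|$. At an old node, the sum of these factors over $l$ is at most $2s\sqrt{2^dm}=2sm\sqrt d$. At a new node, $u_{il}$ is an eigenvector of $P_{ij}^*$, and the factor is at most $2s/\sqrt d$. Old and new nodes alternate, so
$$\gamma^2\le4s^2m=\tfrac12.$$

Let $Z$ be a sum of $d$ independent uniform signs. At an old node, $\sum_l|u_{ij}^\top u_{il}|=m\,\mathbb E|Z|$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{d/3}$. Hence
$$\omega^2=s^2m\,\mathbb E|Z|\,(1+d^{-1/2})>\sqrt d/16.$$
The model is tree-summable for every $d$. Its off-diagonal blocks must be divided by more than $d^{1/4}/4$ before Definition 1 or Definition 2 can hold.

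## 6. Conclusion

Tree-summability describes exactly the precision matrices for which GaBP-m converges under every schedule. The associated number $\gamma$ is the worst-case rate, both over schedules and over covers. For univariate nodes the condition reduces to walk-summability. For larger nodes it is strictly weaker than both multivariate extensions of walk-summability.

The divergent schedules of Theorem 2 read outdated messages. If every update must read the latest messages, tree-summability remains sufficient, but we have not determined the exact condition.

## Appendix A. Proof of Theorem 1

Let $\Omega$ be the disjoint union, over the edges $e=ij$, of the unit spheres $\Omega_e\subset\mathbb R^{d_j}$. We identify a continuous function on $\Omega$ with the family $h=(h_e)$ of its positively homogeneous extensions, and we use the supremum norm on $\Omega$. Define the positive linear operator
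$$(Lh)_e(y)=\sum_{f\to e}h_f(A_e^\top y).$$
If $h_f(y)=\max_{x\in K_f}y^\top x$ is the support function of a finite set $K_f$, then $(Lh)_e$ is the support function of $A_e\sum_{f\to e}K_f$. This geometric view of the $1$-radius is due to Protasov (1997).

Let $\mathbf 1_e(y)=\|y\|$. Then $(L^n\mathbf 1)_e(y)$ is the sum of $\|A_w^\top y\|$ over all sequences $f\to e_1\to\dots\to e_n=e$, where $w=(e_1\to\dots\to e_n)$. Testing on coordinate vectors gives
$$ca_{n+1}\le\|L^n\mathbf 1\|=\|L^n\|\le Ca_n.$$
Thus $L$ has spectral radius $\gamma$, and $\|L^n\|\ge\gamma^n$. The next lemma adapts standard constructions of Rota and Strang (1960) and Krein and Rutman (1948).

**Lemma 5** *Let $S$ be regular.*

1. *For each $\lambda>\gamma$ there are norms $\|\cdot\|_e$ such that*
$$\Big\|A_e\sum_{f\to e}x_f\Big\|_e\le\lambda\max_{f\to e}\|x_f\|_f.$$
2. *If $\gamma>0$, there is a probability measure $\nu$ on $\Omega$, invariant under $y\mapsto-y$, such that $\nu(Lh)=\gamma\nu(h)$ for all $h$.*

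**Proof** (1) The family $h=\sum_{n\ge0}\lambda^{-n}L^n\mathbf 1$ consists of norms, and $Lh\le\lambda h$. Let $\|\cdot\|_e$ be the norm dual to $h_e$. For every $y$,
$$y^\top A_e\sum_fx_f\le\sum_fh_f(A_e^\top y)\|x_f\|_f\le\lambda h_e(y)\max_f\|x_f\|_f.$$

(2) Let $\psi$ be the counting measure on the coordinate vectors and their negatives in all the $\Omega_e$. Since $L^n\mathbf 1$ consists of seminorms, $\psi(L^n\mathbf 1)\ge\|L^n\mathbf 1\|\ge\gamma^n$. For $\lambda>\gamma$, define a symmetric probability measure by
$$\nu_\lambda(h)=Z_\lambda^{-1}\sum_{n\ge0}\lambda^{-n}\psi(L^nh),$$
where $Z_\lambda$ is the normalizing constant. Then $Z_\lambda\to\infty$ as $\lambda\downarrow\gamma$, and
$$\nu_\lambda(Lh)=\lambda\nu_\lambda(h)-\lambda\psi(h)/Z_\lambda.$$
Since $\Omega$ is compact, we can take $\nu$ to be a weak limit point. ■

**Proof of Theorem 1** By (3), every message has $D_e\succeq0$. So all the matrices to be inverted dominate their starred versions and are positive definite.

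(1) Take the norms of Lemma 5(1) for a number strictly between $\gamma$ and $\lambda$. By (2) and (5), there is an $N$ such that any update with inputs of generation at least $N$ satisfies
$$\|\epsilon_e\|_e\le\lambda\max_{f\to e}\|\epsilon_f\|_f.\tag{8}$$
All updates after some time $t_0$ are of this kind. Messages of infinite generation have zero error, by (2).

Choose $C$ so that each of the finitely many messages present up to time $t_0$ satisfies $\|\epsilon_e\|_e\le C\lambda^g$, where $g$ is its generation. By (8) and induction on time, all later messages satisfy the same inequality. Equation (4) now gives the bound on the means. The bound on the covariances follows from $\eta_n\le C(pa_n)^2\le C\lambda^{2n}$.

(2) On a cover, or on $\mathcal T$, the synchronous precision messages are copies of those on the MG. Equations (2) and (4) use only the local relation between means and potentials. They therefore hold with any bounded family $x$ in place of $\mu$, provided the potentials are computed from $x$.

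The initial errors are at most $C\|x\|_\infty$. The first $N$ sweeps increase the largest error by a factor that does not depend on the cover, and all later sweeps satisfy (8). Hence $\|\hat\mu^{(n)}-x\|_\infty\le C\lambda^n\|x\|_\infty$.

(3) Fix a node $z$ of $\mathcal T$ that refers to $i$. Let $X_{ji}$ be the sum of $G_{uz}$ over the nodes $u$ that refer to $j$. It converges absolutely because $\sum_na_n<\infty$.

Sum the identity of Lemma 3 over these $u$. Each node referring to a cluster in $\mathcal N_j$ has exactly one neighbor referring to $j$, so the result is $SX=I$. Thus $(S^{-1})_{ii}$ is the sum of $[P_i^*]^{-1}A_w$ over all non-backtracking walks from $i$ to $i$. The walk of length zero contributes $[P_i^*]^{-1}$. ■

## Appendix B. Proof of Theorem 2

### B.1. The Lower Bound on Covers

Use the maximum norm on every cluster, and let $x$ attain $\beta_{n+1}$ on a ball about $o$. Assign distinct copies of the clusters to the nodes of this ball, adding unused copies so that every cluster has the same number. The edges of the ball form partial matchings between the copies. Complete these to perfect matchings, and extend $x$ by zero.

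In the resulting cover, $\hat Sx$ vanishes within distance $n$ of $o$. A rule that sees only these potentials returns the same estimate at $o$ for $x$ and for $-x$. For one of the two, its error is at least $\beta_{n+1}$. Synchronous GaBP-m at iteration $n$ is such a rule, so Lemma 4 proves part 1.

### B.2. Producing a Prescribed Error

We first reduce part 2 to the case in which the synchronous messages approach the exact ones.

**Lemma 6** *If the posterior means converge under the synchronous schedule, carried out one edge at a time, then $\epsilon_e^{(n)}\to0$ for every $e$.*

**Proof** By (4) and (5), the sum $\sum_{i\in\mathcal N_j}\epsilon_{ij}$ has a limit $\xi_j$ as time increases. An update changes only one term, so $\epsilon_e^{(n+1)}-\epsilon_e^{(n)}\to0$. Hence (2) gives
$$\epsilon_{ij}^{(n)}+(A_{ij}+o(1))\,\epsilon_{ji}^{(n)}=A_{ij}\xi_i+o(1),$$
and likewise with $i$ and $j$ exchanged. By Lemma 1, the limiting pair of equations is nonsingular, so the errors converge to its solution.

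Put $x_i=[P_i^*]^{-1}\xi_i$. Substitution shows that this solution is $\epsilon_{ij}=Q_{ij}^*x_j-S_{ji}x_i$. Summing over $i\in\mathcal N_j$ gives $(Sx)_j=0$ for every $j$. Thus $x=0$. ■

If $\gamma<1$, the hypothesis of Lemma 6 holds by Theorem 1. If $\gamma\ge1$ and it fails, the synchronous schedule already proves part 2. We therefore assume from now on that $\epsilon_e^{(n)}\to0$.

Call a message *reachable* if it can be computed from the zero initial messages by finitely many updates. Any finite set of reachable messages can be produced in an initial segment of a schedule.

Let $W_n(e)$ be the set of walks $w=(e_1\to\dots\to e_n)$ with $e\to e_1$, and write $e(w)=e_n$. Define
$$s_n(e,x)=\sum_{w\in W_n(e)}\|A_wx\|\le pa_n\|x\|,\qquad s_0(e,x)=\|x\|.$$
For $e=ij$, put $x_e=-A_eP_i^*\mu_i$. The linear map $b\mapsto x_e$ is onto the range of $A_e$.

**Lemma 7** *Let $w\in W_N(e)$ with $A_wx_e\ne0$. There is a reachable message on $e(w)$, of generation at least $N$, whose error satisfies*
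$$\|\epsilon-A_wx_e\|\le C\|A_w\|^2\|A_wx_e\|.$$

**Proof** Start with the initial message on $e$ and update successively along $w$. For the moment, take all other inputs to be exact. For a message directed into $j$, define
$$\bar\epsilon=P_j^*(P_j^*+D)^{-1}\epsilon.$$
The initial message on $e=ij$ has $P_j^*+D=P_{ji}^*$ and $\epsilon=S_{ji}\mu_i$. By Lemma 1, it has $\bar\epsilon=-P_j^*A_{ji}^\top\mu_i=x_e$.

Suppose that a message $(D,\epsilon)$ into $j$ produces $(D_+,\epsilon_+)$ on the next edge $jl$. Solve
$$\begin{bmatrix}P_{jl}^*+D&S_{jl}\\S_{lj}&P_{lj}^*\end{bmatrix}\begin{bmatrix}y\\y_+\end{bmatrix}=\begin{bmatrix}\epsilon\\0\end{bmatrix}.$$
Eliminating $y_+$ gives $P_j^*y=\bar\epsilon$, and eliminating $y$ gives $P_l^*y_+=\bar\epsilon_+$. The second row says that $y_+=A_{lj}^\top y$. By Lemma 1, $\bar\epsilon_+=A_{jl}\bar\epsilon$.

The last message therefore has $\bar\epsilon=A_wx_e$. By (3), it also has $\|D\|\le C\|A_w\|^2$, which gives the stated bound.

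Finally, replace the exact inputs by synchronous iterates of a sufficiently high index. The computation is finite and continuous in its inputs, and the right side of the bound is positive. So the bound persists with $C$ doubled. ■

### B.3. The Case $0<\gamma\le1$

Let $\nu$ be as in Lemma 5(2), and define the seminorms
$$g_e(x)=\int_{\Omega_e}\max(y^\top x,0)\,d\nu(y)=\frac12\int_{\Omega_e}|y^\top x|\,d\nu(y).$$
Apply $\nu(L^Nh)=\gamma^N\nu(h)$ to the family that equals $\max(y^\top x,0)$ on $e$ and vanishes on the other edges. This gives
$$\sum_{w\in W_N(e)}g_{e(w)}(A_wx)=\gamma^Ng_e(x).\tag{9}$$
Not all the $g_e$ vanish. By (9) with $N=1$, there is then an edge $e$ for which $g_e$ does not vanish on the range of $A_e$. For this edge, $g_e(x_e)>0$ whenever $b$ lies outside a proper subspace. Fix such a $b$.

Since $\sigma\gamma<1$, we can choose $\lambda>\gamma$ with
$$r=\sigma\lambda^2/\gamma<1.$$
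In particular, $\sigma\lambda<1$. Lemma 1 and (5) give
$$\sum_{|w|=n}\|A_w\|^2\le C(\sigma\lambda)^n,\qquad\eta_n\le C(\sigma\lambda)^n.$$
Compare (9) with $s_N(e,x_e)\le C\lambda^N$. For every $N$, there is a $w\in W_N(e)$ such that $z=A_wx_e$ is non-zero and
$$g_{e(w)}(z)\ge c(\gamma/\lambda)^N\|z\|.$$

We now build finite sets of messages. The set $\mathcal M_0$ contains the message of Lemma 7 for this $w$. It also contains, on every edge, a synchronous message of index at least $N$ with error at most $(\sigma\lambda)^N\|z\|$ in norm. The set $\mathcal M_{n+1}$ contains the result of every possible update with inputs from $\mathcal M_n$. All messages in $\mathcal M_n$ have generation at least $N+n$.

Let $h_n$ be the family of support functions of the errors in $\mathcal M_n$, edge by edge. Then $\|h_n\|$ is the largest norm of such an error. By construction,
$$\|h_0\|\le C\|z\|,\qquad\nu(h_0)\ge\big(c(\gamma/\lambda)^N-C(\sigma\lambda)^N\big)\|z\|.$$
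Equation (2) and the norms of Lemma 5(1) give
$$\|h_n\|\le C\|z\|\prod_{m<n}\big(\lambda+C(\sigma\lambda)^{N+m}\big)\le C\lambda^n\|z\|.$$
Because every combination of inputs is used, (2) also gives
$$\|h_{n+1}-Lh_n\|\le C\eta_{N+n}\|h_n\|\le C(\sigma\lambda)^{N+n}\lambda^n\|z\|.$$
Integrate against $\nu$, divide by $\gamma^{n+1}$, and sum. For all $n$, we obtain
$$\gamma^{-n}\nu(h_n)\ge\nu(h_0)-C(\sigma\lambda)^N\|z\|\sum_{m\ge0}r^m\ge(\gamma/\lambda)^N\big(c-Cr^N\big)\|z\|.$$
Fix $N\ge1$ so large that the right side is positive, and call that value $c_*$.

By the symmetry of $\nu$, the number $\nu(h_n)$ is at most half the largest diameter of an error set. Hence $\mathcal M_n$ contains two messages on a common edge whose errors differ by at least $2c_*\gamma^n$.

Consider the schedule that first produces $\mathcal M_0$, and then produces $\mathcal M_1,\mathcal M_2,\dots$ in successive stages. Within each stage, it computes these two messages consecutively. Every stage updates every edge and reads only the preceding stage, so Definition 3 is satisfied.

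By (4), some vector $P_j(\hat\mu_j-\mu_j)$ changes by at least $2c_*\gamma^n$ in a single step of stage $n$. For $n\ge2$, all posteriors in that stage have generation at least $n$. Since $P_j\to P_j^*$, one of the two posterior means has error at least $c\gamma^n$. If $\gamma=1$, the changes do not tend to zero, so the posterior means do not converge.

### B.4. The Case $\gamma>1$

Here we use only $\eta_n\to0$, since the precisions need not converge geometrically. We construct a procedure of bounded length that doubles an error and tolerates small perturbations.

**Step 1: slowly growing directions.** The sets
$$U_e=\{x:\limsup_n s_n(e,x)^{1/n}<\gamma\}$$
are subspaces. The number $a_{n+1}$ is at most the sum of $s_n(e,A_ey)$ over all edges $e$ and coordinate vectors $y$. So for some edge $e_0$, the range of $A_{e_0}$ is not contained in $U_{e_0}$. Thus $x_{e_0}\notin U_{e_0}$ whenever $b$ lies outside a proper subspace. Fix such a $b$.

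By considering bases of the $U_e$, we find $\lambda\in(1,\gamma)$ and an integer $m\ge1$ such that $s_m(e,x)\le\frac12\lambda^m\|x\|$ for all $e$ and all $x\in U_e$. Let $\pi_e$ be the orthogonal projection onto $U_e^\perp$. For arbitrary $x$,
$$s_m(e,x)\le\tfrac12\lambda^m\|x\|+pa_m\|\pi_ex\|.\tag{10}$$

Let $x\notin U_e$, and abbreviate $s_n=s_n(e,x)$. The sequence $\lambda^{-n}s_n$ is unbounded. Let $n+m$ run through the indices at which it exceeds all its earlier values. Along these indices, $s_{n+m}>\lambda^ms_n$ and $s_n\ge s_{n+m}/(pa_m)\to\infty$.

Apply (10) to each $A_wx$ with $w\in W_n(e)$, and sum. Along the same indices,
$$\sum_{w\in W_n(e)}\|\pi_{e(w)}A_wx\|>c_0\,s_n(e,x),\qquad c_0=\frac{\lambda^m}{2pa_m}.\tag{11}$$
The constant $c_0$ does not depend on $e$ or $x$.

**Step 2: a finite list of expanding maps.** Put $c_1=c_0/(4k|\vec{\mathcal E}|)$. Call a non-zero $x$ *steep* on $e$ if $\|\pi_ex\|\ge c_1\|x\|$. A steep vector lies outside $U_e$, so (11) applies to it.

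In (11), bound each norm by the sum of the absolute values of the coordinates, and select a last edge, a coordinate and a sign. This gives a set $V\subset W_n(e)$ of walks with a common last edge $\bar e$, such that $A_V=\sum_{w\in V}A_w$ satisfies
$$\|\pi_{\bar e}A_Vx\|>2c_1s_n(e,x).$$
We have $\|A_Vx\|\le s_n(e,x)$, and $s_n(e,x)$ can be taken arbitrarily large. We may therefore arrange that
$$\|\pi_{\bar e}A_Vx\|>2c_1\|A_Vx\|,\qquad\|A_Vx\|>3\|x\|.\tag{12}$$
These inequalities are homogeneous and persist in a neighborhood of $x$. The steep unit vectors form a compact set. Hence one finite list of sets $V$ provides (12) for every steep vector on every edge.

**Step 3: doubling an error.** Suppose that we have a message on $e$ with steep error $x$, together with a full sweep of synchronous messages whose errors have norm at most $\zeta$. Suppose that all these messages have generation at least $N$. Choose $V\subset W_n(e)$ from the list so that (12) holds.

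Expand the inputs of $\bar e$ through $n$ levels. The inputs at the last level correspond to sequences $f\to e_1\to\dots\to e_n=\bar e$. Supply the steep message when $f=e$ and $(e_1\to\dots\to e_n)\in V$. In all other cases, supply the synchronous message on $f$. Then carry out the updates of this expansion one at a time, ending with $\bar e$.

The number of updates is bounded, because the list is finite. By (2), the final message has error
$$A_Vx+O(\eta_N\|x\|+\zeta),$$
uniformly over the list. By (12), there is a $\delta>0$ with the following property. If $\eta_N\le\delta$ and $\zeta\le\delta\|x\|$, then the final error is steep on $\bar e$ and has norm at least $2\|x\|$. The final message again has generation at least $N$.

**Step 4: the schedule.** By (11), there are arbitrarily large $N$ and walks $w\in W_N(e_0)$ with
$$\|\pi_{e(w)}A_wx_{e_0}\|>c_0\|A_wx_{e_0}\|.$$
We have $c_0>2c_1$ and $\|A_w\|\le C\sigma^N$. So for a large such $N$, with $\eta_N\le\delta$, Lemma 7 gives a reachable message of generation at least $N$ with a steep error $x$.

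Produce this message. Then run the synchronous iteration to an index, at least $N$, from which all its errors have norm at most $\delta\|x\|$. After this, alternate between Step 3 and one further synchronous sweep, each sweep reading the preceding sweep.

Each cycle has bounded length and updates every edge. After the first, each cycle reads only messages from itself and from the preceding cycle. The schedule is therefore bounded.

In each cycle, one step of the sweep overwrites the result of Step 3. The overwritten errors tend to infinity in norm, while their replacements tend to zero. By (4), the posterior means are unbounded. This completes the proof of Theorem 2. ■

## Appendix C. Proof of Proposition 2

If $w=(e_1\to\dots\to e_n)$ runs from $i$ to $j$, then $A_w\Lambda_i=\Lambda_j\tilde A_{e_n}\cdots\tilde A_{e_1}$. The columns of $\Lambda_i$ include the coordinate vectors, and those of $\Lambda_j$ have unit length. Hence $\|A_w\|$ is at most the sum of the entries of $|\tilde A_{e_n}|\cdots|\tilde A_{e_1}|$. For fixed $\delta$, this gives $a_n\le C\|M_\delta^{n-1}\|$, and so $\gamma\le\rho(M_\delta)$.

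Now fix $\lambda>\gamma$. With $s_n$ as in Appendix B.2, define the norms
$$\varphi_e(x)=\sum_{n\ge0}\lambda^{-n}s_n(e,x).$$
They satisfy $\varphi_f(x)\ge\|x\|$ and $\sum_{e:f\to e}\varphi_e(A_ex)\le\lambda\varphi_f(x)$. Let $f$ be directed into $i$, and let $y$ be a column of $\Lambda_i$. The construction of $\tilde A_e$ gives
$$\sum_{e:f\to e}\sum_z\varphi_e(z)\,|\tilde A_e|_{zy}\le\sum_{e:f\to e}\varphi_e(A_ey)+C\delta\le(\lambda+C\delta)\varphi_f(y).$$
Here $z$ runs over the columns of $\Lambda_j$ for $e=ij$, and $C$ does not depend on $\delta$.

Thus the positive row vector $\varphi$ with entries $\varphi_e(z)$ satisfies $\varphi M_\delta\le(\lambda+C\delta)\varphi$. It follows that $\rho(M_\delta)\le\lambda+C\delta$. Let $\delta\to0$, and then let $\lambda\downarrow\gamma$. ■
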